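# Near-optimal private synthesis of the K-function for planar point patterns of bounded density

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a differentially private point synthesizer can reproduce Ripley's K-function under the $\alpha$-neighborhood, where one point may move a distance at most $\alpha$. We consider $n$ points of bounded local density in the unit square, the homogeneous K-function without edge correction, and the root mean integrated squared error. For $\epsilon\le1$ with $\epsilon n$ large, $\delta=1/n$ and $(\epsilon n)^{-1/2}\le\alpha\le1$, the minimax error is $\alpha^{3/4}/(\epsilon n)$ up to a factor $n^{o(1)}$. The lower bound uses a pattern whose K-function encodes a tomographic scan of a small region. The upper bound uses a square function estimate for the wave equation, and its synthesizer ends with an exhaustive search. In contrast, every Poisson or Cox point synthesizer with $O(n)$ expected points has error $\Omega(1/n)$, whatever the value of $\alpha$.

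## 1. Introduction

Locations of crimes and disease cases are informative, but they can identify the people involved. A data holder may therefore publish a synthetic point pattern with a differential privacy (DP) guarantee. Its value depends on whether it retains the dependence between points, which is commonly summarized by the K-function.

Kim and Lim (2025) introduced private Poisson and Cox point synthesizers. To make them usable, they adopted the $\alpha$-neighborhood of Fang and Chang (2014), which protects only displacements of length at most $\alpha$. They proved sufficient conditions for privacy and compared K-functions by simulation. This leaves open how much accuracy the relaxation can buy, and whether those synthesizers can obtain it.

Existing theory does not answer these questions. Optimal private synthetic data are known for Lipschitz and smooth linear statistics (He et al., 2023; Ding et al., 2026), but the K-function is quadratic and has a discontinuous kernel. Pair counts have been studied as node-private graph statistics (Blocki et al., 2013; Kasiviswanathan et al., 2013), as U-statistics (Bell et al., 2020; Chaudhuri et al., 2024), and at finitely many radii on the line (arXiv:2612.07972). In our setting, a single value of the K-function has sensitivity $O(\alpha/n)$. For the whole curve, Gaussian noise calibrated to the worst sensitivity in each frequency band gives error about $\alpha^{1/2}/(\epsilon n)$.

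We show that the correct exponent is $3/4$. This holds under approximate DP, for patterns of bounded local density and the K-function without edge correction, when $\alpha\ge(\epsilon n)^{-1/2}$. Our contributions are (1) a lower bound for all mechanisms, (2) a synthesizer with exactly $n$ points that matches it up to $n^{o(1)}$, and (3) a bound showing that Poisson and Cox synthesizers of comparable size cannot go below order $1/n$.

The proofs build on several earlier ideas. The lower bound is a reconstruction attack (Dinur and Nissim, 2003) with Fourier queries (Dwork and Yekhanin, 2008), and its striped sectors resemble the train-track examples for Falconer's distance problem (see Guth, Iosevich, Ou and Wang, 2020). The synthesizer combines private multiplicative weights (Hardt and Rothblum, 2010), the projection mechanism (Nikolov et al., 2013) and a private check of local sensitivity (Dwork and Lei, 2009). Its analysis uses the link between pinned distances and waves (Liu, 2019), Carbery's (1983) square function estimate, and a high–low frequency decomposition (Guth, Solomon and Wang, 2019).

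## 2. Preliminaries

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Subscripts indicate other dependencies.

### 2.1. Differential privacy

A dataset $D=\{x_1,\dots,x_n\}$ is a multiset in $S=[-\frac12,\frac12]^2$, and $n$ is public. Two datasets are *$\alpha$-neighboring* if one arises from the other by moving one point a Euclidean distance at most $\alpha$.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP under the $\alpha$-neighborhood if
$$P(\mathcal M(D)\in A)\le e^\epsilon P(\mathcal M(D')\in A)+\delta$$
for all $\alpha$-neighboring $D,D'$ and all measurable $A$.

We use the Gaussian and exponential mechanisms, group privacy, and basic and advanced composition as in Dwork and Roth (2014).

### 2.2. Spatial point patterns

The K-function of $D$ is
$$K_D(r)=\frac1{n(n-1)}\sum_{i\ne j}\mathbf 1(|x_i-x_j|\le r).$$
This is the usual estimator with constant intensity and no edge weights. A synthetic pattern is normalized by its own size, and $K=0$ if it has fewer than two points. The error of a point synthesizer is
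$$\operatorname{err}(\mathcal M,D)=\Big(\mathrm E\int_0^{\sqrt2}\big(K_{\mathcal M(D)}(r)-K_D(r)\big)^2dr\Big)^{1/2}.$$

Let $R=\lceil\sqrt n\rceil$ and partition $S$ into $R^2$ square *cells* of side $1/R$. Let $\mathcal P_b$ be the set of $n$-point patterns with at most $b$ points in every cell. For example, an i.i.d. sample from a bounded density lies in $\mathcal P_b$ with high probability for $b=O(\log n)$. We require accuracy on $\mathcal P_b$, but privacy on all datasets.

A *Cox point synthesizer* draws a random finite intensity measure depending on $D$ and outputs a Poisson process with that intensity. A *Poisson point synthesizer* is the special case of a deterministic intensity.

## 3. Methodology

We first bound the accuracy of Cox synthesizers, then that of arbitrary mechanisms, and then construct a near-optimal synthesizer. The proofs are in Appendices A–E. Throughout, $C_0$ is a large absolute constant and
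$$0<\epsilon\le1,\qquad \epsilon n\ge C_0,\qquad (\epsilon n)^{-1/2}\le\alpha\le1. \tag{1}$$

### 3.1. Poisson and Cox point synthesizers

The final Poisson sampling step limits accuracy even when no privacy is required.

**Proposition 3.1.** Let $D\in\mathcal P_b$ with $n\ge n_0(b)$. If a Cox point synthesizer $\mathcal M$ outputs $m$ points in expectation on $D$, then $\operatorname{err}(\mathcal M,D)\gtrsim_b 1/(m+1)$.

This covers the kernel, log-Gaussian Cox and Laplace synthesizers of Kim and Lim, with any parameters and after any independent thinning.

### 3.2. Arbitrary point synthesizers

**Theorem 3.2.** Assume (1), $0\le\delta\le\epsilon/10$ and $b\ge13$. Every point synthesizer that is $(\epsilon,\delta)$-DP under the $\alpha$-neighborhood satisfies
$$\sup_{D\in\mathcal P_b}\operatorname{err}(\mathcal M,D)\gtrsim\frac{\alpha^{3/4}}{\epsilon n}.$$
The same holds for mechanisms that output an arbitrary curve, even if the error is integrated only over $r\in[\frac18,1]$.

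The hard pattern has about $\alpha^{-1/2}$ thin sectors aimed at a central patch of width about $\alpha^{1/2}$. Each sector carries concentric stripes with its own set of frequencies. A Fourier coefficient of $K_D$ then reads off a two-dimensional Fourier coefficient of the patch. An overly accurate curve would reveal the displacements of about $1/\alpha$ groups of points.

### 3.3. A near-optimal point synthesizer

**Theorem 3.3.** Assume (1), and let $0<\delta\le\frac12$, $b\ge1$ and $\eta>0$. There is a point synthesizer that is $(\epsilon,\delta)$-DP under the $\alpha$-neighborhood, outputs exactly $n$ points, and satisfies
$$\sup_{D\in\mathcal P_b}\operatorname{err}(\mathcal M,D)\lesssim_\eta n^\eta\big(b\log(n/\delta)\big)^C\,\frac{\alpha^{3/4}}{\epsilon n},$$
where $C$ is an absolute constant.

The synthesizer treats each frequency band separately. For $W=1,2,4,\dots$ and a signed measure $\nu$ on $S$, define vectors in $\mathbb R^W$ by
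$$\Phi_W(t)=W^{-1/2}(\cos jt)_{W\le j<2W},\qquad F_W\nu(x)=\int\Phi_W(|x-y|)\,d\nu(y),\qquad Q_W(\nu)=\int F_W\nu\,d\nu .$$
If $\mu$ is the counting measure of $D$, the vectors $Q_W(\mu)$ determine $K_D$. The vector $F_W\mu(x)$ measures the influence of a point placed at $x$.

The main estimate says that few locations can have large influence. Call a positive measure on $S$ *admissible* if it has total mass $n$ and mass at most $b$ in every cell. Put $S^+=[-\frac32,\frac32]^2$ and $V=\min(W,R)$.

**Proposition 3.4.** Let $\nu$ be admissible and $\eta>0$. Let $X\subset S^+$ have at most $W$ points, with at most one in each square of a grid of side $1/V$. Then
$$\sum_{x\in X}\|F_W\nu(x)\|^2\lesssim_\eta n^\eta(bn)^2\,WV^{-3/2}.$$

The pointwise bound of Lemma A.1 gives only $V^{-1}$ in place of $V^{-3/2}$. This is the difference between the exponents $1/2$ and $3/4$.

The influential locations depend on the private data. We therefore first learn, privately, an admissible $\nu$ with $F_W\nu\approx F_W\mu$, and use the identity
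$$Q_W(\mu)=2\int F_W\nu\,d\mu-Q_W(\nu)+Q_W(\mu-\nu). \tag{2}$$
The first term is linear in $\mu$, and its influential locations are now public. The last term has small local sensitivity. After releasing both, we search for a pattern whose K-function is closest to the resulting curve.

**Corollary 3.5.** Assume (1), $\delta=1/n$ and $13\le b\le n^{o(1)}$. Then the minimax error over $\mathcal P_b$ is $n^{o(1)}\alpha^{3/4}/(\epsilon n)$.

### 3.4. Evaluation

Take fixed $b\ge13$, $\epsilon=1$, $\delta=1/n$, and $\alpha=n^{-1/2}$, the typical spacing between points. The optimal error is $n^{-11/8+o(1)}$. A Cox synthesizer with $O(n)$ expected points has error $\Omega(n^{-1})$, and it needs at least $n^{11/8-o(1)}$ points to reach the optimum.

Kim and Lim report the relative error $K_{\mathcal M(D)}/K_D-1$. Since $0<K_D\le1$ on $[\frac18,1]$ for large $n$, Theorem 3.2 also holds for that criterion. Theorem 3.3 transfers to it on any fixed range $r\ge r_0>0$, by (6) below.

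## 4. Conclusion

For planar patterns of bounded local density, and in the range (1) with $\delta=1/n$, the $\alpha$-neighborhood improves the best possible K-function error by the factor $\alpha^{3/4}$, up to $n^{o(1)}$. Poisson sampling of $O(n)$ points prevents any improvement below order $1/n$.

Several cases remain open. The upper bound requires $\delta>0$, and its last step is an exhaustive search. We have also not treated edge-corrected or inhomogeneous K-functions, or protection radii below $(\epsilon n)^{-1/2}$.

## A. Lemmas

The *spectrum* of a function is the support of its Fourier transform. For $d=1,2$, fix a real Schwartz function $\psi$ on $\mathbb R^d$ with $\hat\psi=1$ on $|\xi|\le\frac52$ and $\hat\psi=0$ on $|\xi|\ge3$. A bounded function $G$ with spectrum in $|\xi|\le2W$ satisfies the standard reproducing formulas
$$G=G*W^d\psi(W\cdot),\qquad G(x)=\sum_{z\in W^{-1}\mathbb Z^d}G(z)\,\psi(W(x-z)). \tag{3}$$
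The first formula and Cauchy–Schwarz give, for the cubes $I$ of a grid of side $1/W$,
$$\sum_I\sup_I|G|^2\lesssim W^d\|G\|_2^2. \tag{4}$$
For periodic $G$, the same holds over one period.

The function $z\mapsto\cos(j|z|)$ is entire of exponential type $j$. By the Paley–Wiener theorem, (3) therefore applies to $F_W\nu$. Note also that $\|\Phi_W\|\le1$ and that $\Phi_W$ is $2W$-Lipschitz.

For $x\in S^+$, let $\nu_x$ be the image of $\nu$ under $y\mapsto|x-y|$. It is supported in $[0,3]$. Let $\mathcal I_W$ be the partition of $[0,3)$ into intervals of length $1/W$.

**Lemma A.1.** Let $\nu$ be admissible, $x\in S^+$, and $q=\langle v,\Phi_W\rangle$ for a unit vector $v$. Then
$$\int q^2\,d\nu_x\lesssim \frac{bn}V,\qquad \|F_W\nu(x)\|^2\lesssim\sum_{I\in\mathcal I_W}\nu_x(I)^2\lesssim\frac{bn^2}V .$$

*Proof.* We have $\int_0^{2\pi}q^2=\pi/W$, so (4) gives $\sum_I\sup_Iq^2\lesssim1$. An annulus of width $1/W$ and radius at most $3$ meets $O(n/V)$ cells, so $\nu_x(I)\lesssim bn/V$. These facts give the first and last inequalities. The middle one follows from $\|F_W\nu(x)\|=\sup_v\int q\,d\nu_x$ and Cauchy–Schwarz. ∎

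**Lemma A.2** (Nikolov et al., 2013). Let $y$ lie in the convex hull of $N\ge2$ vectors of norm at most $B$. Let $g\sim\mathcal N(0,\sigma^2I)$, and let $\hat y$ be the Euclidean projection of $y+g$ onto the hull. Then $\mathrm E\|\hat y-y\|^2\lesssim B\sigma\sqrt{\log N}$. With probability at least $1-\beta$, also $\|\hat y-y\|^2\lesssim B\sigma\sqrt{\log(N/\beta)}$.

*Proof.* The projection satisfies $\|\hat y-y\|^2\le\langle g,\hat y-y\rangle$. The right side is at most twice the largest absolute value of $N$ centered Gaussians of variance at most $B^2\sigma^2$. ∎

Write $U_t=e^{it\sqrt{-\Delta}}$. We use the following published estimate. It is the wave form of Carbery's (1983) square function theorem. It also follows by Hölder's inequality from the local smoothing theorem of Guth, Wang and Zhang (2020).

**Theorem A.3.** For every $\eta>0$,
$$\Big\|\Big(\int_1^2|U_tf|^2dt\Big)^{1/2}\Big\|_{L^4(\mathbb R^2)}\lesssim_\eta\|(1-\Delta)^{\eta/2}f\|_{L^4(\mathbb R^2)}.$$

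Fix a weight $w(t)\asymp(1+|t|)^{-10}$ with spectrum in $[-1,1]$. One is obtained by convolving $(1+|t|)^{-10}$ with a nonnegative band-limited Schwartz function. Define
$$H[f](x)=\int_{\mathbb R}|U_tf(x)|^2w(t)\,dt.$$
Rescale Theorem A.3 to each range $2^k\le|t|\le2^{k+1}$ and sum over $k\in\mathbb Z$. For $f$ with spectrum in $|\xi|\lesssim W$, this gives
$$\|H[f]\|_2\lesssim_\eta W^\eta\|f\|_4^2. \tag{5}$$

## B. Proof of Proposition 3.1

Partition $S$ into $O(r^{-2})$ squares of diameter at most $r$ and apply Cauchy–Schwarz to their counts. This gives the lower bound in
$$cr^2-2/n\le K_D(r)\le Cb\,(r+n^{-1/2})^2,\qquad 0<r\le\sqrt2. \tag{6}$$
The upper bound follows by counting the cells that meet a disc. Hence $K_D(r)\in[c_b,1-c_b]$ on an interval of length $c_b>0$.

Fix $r$ in this interval, and condition on the intensity and on the output size $k$. For $k\ge2$ the points are i.i.d., so $K_{\mathcal M(D)}(r)$ averages $\binom k2$ indicators with a common mean $p$. Disjoint pairs are independent. Pairs sharing one point have covariance equal to the variance of a conditional mean, which is nonnegative. The conditional squared error is therefore at least
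$$(p-K_D(r))^2+p(1-p)\Big/\binom k2\gtrsim_b(k+1)^{-2}.$$
The final bound also holds for $k<2$. Jensen's inequality and integration over $r$ finish the proof. ∎

## C. Proof of Theorem 3.2

Privacy for $\alpha$ implies privacy for every smaller radius. Since $C_0$ is large, we may thus assume that $\alpha$ is below a small absolute constant. Choose a power of two $L$ such that $W=L^2$ satisfies
$$\tfrac14\cdot10^{-3}<W\alpha\le10^{-3}.$$
Put $\mathbf e(t)=\exp(16\pi it)$, $\kappa=\lfloor1/\epsilon\rfloor$ and $M=\lfloor c_0L\rfloor$, where $c_0<1/16$ is a small absolute constant.

### C.1. The background density

The Rudin–Shapiro signs $s_0,\dots,s_{L-1}$ satisfy $|\sum_ks_kz^k|\le\sqrt{2L}$ for $|z|=1$ (Rudin, 1959). Write each integer $\rho\in[W,2W)$ as $\rho=W+kL+l$ with $0\le k,l<L$. Assign to it the sign $s(\rho)=s_k$ and the sector $\Theta_\rho=[l/L,(l+1)/L)$.

Let $\omega=(\cos\theta,\sin\theta)$ and $g(t)=\sin^2(4\pi t)$. For $\frac14\le t\le\frac12$, define
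$$p(t\omega)=\frac{4g(t)}{\pi t}\Big[1+\frac1{2\sqrt L}\sum_\rho s(\rho)\mathbf 1(\theta\in\Theta_\rho)\cos(16\pi\rho t)\Big],$$
and let $p=0$ elsewhere. The bracket lies in $[0,2]$. For integers $j$, we have $\int_{1/4}^{1/2}g(t)\mathbf e(jt)\,dt=\frac18\mathbf 1(j=0)$. Hence $p$ is a probability density bounded by $11$.

Let $I_\rho(x)=\int\mathbf e(\rho|y-x|)p(y)\,dy$ and suppose $|x|\le1/L$. We have
$$|t\omega-x|=t-\omega\cdot x+q(t),$$
where $q$ and its first two derivatives are $O(|x|^2)$. Both $g$ and $g'$ vanish at the endpoints. Two integrations by parts therefore give
$$\int_{1/4}^{1/2}g(t)\,\mathbf e(\rho q(t))\,\mathbf e(jt)\,dt=\tfrac18\mathbf 1(j=0)+O\Big(\frac{W|x|^2}{1+j^2}\Big).$$
Apply this with $j=\rho$ and $j=\rho\pm\rho'$, and sum over the frequencies $\rho'$ in $p$. Since each sector has angle $1/L$, we obtain
$$I_\rho(x)=\frac{s(\rho)}{8\pi L^{3/2}}\Big[L\int_{\Theta_\rho}\mathbf e(-\rho\,\omega\cdot x)\,d\theta+O(W|x|^2)\Big].$$

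For $v\in\{0,\dots,M-1\}^2$, put $\xi_v=(W,0)+Wv/(2M)$. Choose $k,l$ with
$$|\xi_v|\in[W+kL,\,W+(k+1)L),\qquad \arg\xi_v\in[l/L,(l+1)/L),$$
and set $\rho_v=W+kL+l$. Then $|\rho_v\omega-\xi_v|\le3L$ on $\Theta_{\rho_v}$. The $\rho_v$ are distinct, because the $\xi_v$ are more than $6L$ apart. For $|x|\le1/L$, it follows that
$$I_{\rho_v}(x)=\frac{s(\rho_v)}{8\pi L^{3/2}}\big[\mathbf e(-\xi_v\cdot x)+O(L|x|)\big]. \tag{7}$$

### C.2. The datasets

Since $\sqrt\kappa/R\le\alpha$, there is a set $Y$ of $\kappa$ points of $R^{-1}\mathbb Z^2$ in $[0,\alpha]^2$. For $u\in\{0,\dots,M-1\}^2$, put $z_u=u/(4W)$, so that
$$\mathbf e(\xi_v\cdot z_u)=\exp(2\pi i\,u\cdot v/M).$$
Let $h=(\alpha,0)$. Given bits $\sigma_u\in\{0,1\}$, place the *central points* at $z_u+Y+\sigma_uh$. They lie within distance $M/W\le1/16$ of the origin, and no cell contains two of them. There are $\kappa M^2\le W/\epsilon\le n/2$ of them.

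The remaining $n'=n-\kappa M^2$ points form a background $B$ that does not depend on $\sigma$. Order the cells, and cut the distribution $p$ into $n'$ consecutive pieces of mass $1/n'$. Draw one point independently from each piece. Each cell has mass at most $11/n$ and so meets at most $13$ pieces. Thus every resulting dataset $D_\sigma$ lies in $\mathcal P_{13}$.

Define the $M^2\times M^2$ matrix
$$A_{vu}=\sum_{x\in B}\sum_{y\in Y}\big[\mathbf e(\rho_v|x-z_u-y-h|)-\mathbf e(\rho_v|x-z_u-y|)\big].$$
Put $\Gamma=n\kappa L^{-3/2}$. By (7), $\mathrm EA_{vu}=A^0_{vu}+O(\Gamma M/L)$, where
$$A^0_{vu}=\frac{n's(\rho_v)\,d_v}{8\pi L^{3/2}}\,e^{-2\pi iu\cdot v/M},\qquad d_v=\big(\mathbf e(-\xi_v\cdot h)-1\big)\sum_{y\in Y}\mathbf e(-\xi_v\cdot y).$$
By the choice of $W\alpha$, the first factor of $d_v$ has modulus at least $1/100$, and the sum has modulus at least $\kappa/2$. So $A^0$ is a diagonal matrix times a discrete Fourier matrix, and
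$$\|(A^0)^{-1}\|_{\rm op}\lesssim\frac1{\Gamma M}.$$

Each entry of $A$ has standard deviation at most $2\kappa\sqrt n\le2\Gamma n^{-1/8}$, since $W\le\sqrt n$. Therefore some realization of $B$ satisfies
$$\|(A^0)^{-1}(A-A^0)\|_{\rm F}\le CM\big(M/L+n^{-1/8}\big)\le M/10, \tag{8}$$
provided $c_0$ is small and $C_0$ is large. Fix this realization.

### C.3. Reconstruction

Let $\sigma$ be uniform, and let $\hat K$ be the curve released on $D_\sigma$. Put $\mathcal E^2=\mathrm E\|\hat K-K_{D_\sigma}\|^2_{L^2[1/8,1]}$ and
$$\hat y_v=-8\pi i\rho_v\,n(n-1)\int_{1/8}^1(\hat K-K_{D_0})(r)\,\mathbf e(\rho_vr)\,dr.$$
Distances between central points are at most $1/8$, and distances from central points to $B$ lie in $[\frac18,1]$. Direct integration thus gives $\hat y=A\sigma$ when $\hat K=K_{D_\sigma}$. The functions $\mathbf e(\rho_vr)$ are orthogonal on $[\frac18,1]$, so Bessel's inequality gives
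$$\big(\mathrm E\|\hat y-A\sigma\|^2\big)^{1/2}\lesssim Wn^2\mathcal E.$$

Define $\hat\sigma=\frac12\mathbf 1+(A^0)^{-1}(\hat y-\frac12A\mathbf 1)$. Then
$$\hat\sigma-\sigma=(A^0)^{-1}(\hat y-A\sigma)+(A^0)^{-1}(A-A^0)(\sigma-\tfrac12\mathbf 1).$$
The coordinates of $\sigma-\frac12\mathbf 1$ are independent and centered, with variance $\frac14$. By (8),
$$\big(\mathrm E\|\hat\sigma-\sigma\|^2\big)^{1/2}\le\frac{CWn^2\mathcal E}{\Gamma M}+\frac M{20}. \tag{9}$$

Changing one bit takes $\kappa$ moves of length $\alpha$. By group privacy, the two output laws are $(1,e\delta/\epsilon)$-indistinguishable. Their total variation distance is then at most $1-(1-e/10)/e<3/4$. Any guess of $\sigma_u$ is wrong with probability at least $1/8$, so $\mathrm E|\hat\sigma_u-\sigma_u|^2\ge1/32$.

The left side of (9) is therefore at least $M/\sqrt{32}$, and
$$\mathcal E\gtrsim\frac{\Gamma M^2}{Wn^2}\gtrsim\frac{\kappa W^{-3/4}}{n}\gtrsim\frac{\alpha^{3/4}}{\epsilon n}.\qquad∎$$

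## D. Proof of Proposition 3.4

We may assume that $n$ is large. First suppose that $W\le R^{3/2}$, and put $\lambda=W/V$. Then $1\le\lambda\le V^{1/2}$.

### D.1. Reduction to waves

Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[W^{-1/2},3]$, is supported in $[\frac12W^{-1/2},\pi]$, and has $|\chi^{(k)}|\lesssim_kW^{k/2}$. Put $k_j(z)=\chi(|z|)\cos(j|z|)$ for $W\le j<2W$. For $x\in S^+$, replacing $\int\cos(j|x-y|)\,d\nu(y)$ by $k_j*\nu(x)$ costs at most the mass of a disc of radius $W^{-1/2}$. This is $O(bn/V)$.

Define $f$ by $\hat f(\xi)=\beta(|\xi|/W)\hat\nu(\xi)$, where $\beta$ is smooth, equals $1$ on $[\frac12,4]$, and is supported in $[\frac14,8]$. For $|\xi|\notin[W/2,4W]$, the phases $\pm j|z|-\xi\cdot z$ have gradient $\gtrsim W+|\xi|$. Each integration by parts gains a factor $W^{1/2}/(W+|\xi|)$, so $|\hat k_j(\xi)|\lesssim(W+|\xi|)^{-3}$ there. Hence $k_j*\nu=k_j*f+O(n/W)$.

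Let $A_tf(x)$ be the mean of $f$ on the circle of radius $t$ about $x$. Polar coordinates and Bessel's inequality give
$$\sum_j|k_j*f(x)|^2\lesssim\int_0^\pi|tA_tf(x)|^2dt.$$
The multiplier of $A_t$ is $J_0(t|\xi|)$. We use the standard expansion $J_0(s)=\sum_\pm a_\pm(s)e^{\pm is}$, where $|a_\pm^{(k)}(s)|\lesssim_k(1+s)^{-1/2-k}$.

The functions $s\mapsto W^{1/2}t\,a_\pm(tWs)$ have all derivatives bounded on $[\frac18,16]$, uniformly in $t\in[0,\pi]$. Cutting them off smoothly and applying Fourier inversion yields
$$tA_tf=W^{-1/2}\sum_\pm\int c_\pm(t,u)\,U_{\pm t+u/W}f\,du,\qquad|c_\pm(t,u)|\lesssim(1+|u|)^{-12}.$$
By Cauchy–Schwarz, $\int_0^\pi|tA_tf|^2dt\lesssim W^{-1}H[f]$. We conclude that, for $x\in S^+$,
$$\|F_W\nu(x)\|^2\lesssim W^{-2}H[f](x)+(bn/V)^2. \tag{10}$$

### D.2. Frequency squares

Use a smooth partition of unity on frequency squares of side $V/100$ to write $f=\sum_af_a$. Here $a$ denotes the center of a square, $|a|\asymp W$, and there are $O(\lambda^2)$ terms.

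Each $f_a$ is the convolution of $\nu$ with a kernel bounded by $CV^2(1+V|z|)^{-3}$. A spatial square of side $1/V$ has $\nu$-mass $O(bn/V^2)$. Thus $\|f_a\|_\infty\lesssim bn$ and $\|f_a\|_1\lesssim n$. By (5),
$$\|H[f_a]\|_2\lesssim_\eta W^\eta(bn)^2. \tag{11}$$

Since $w$ has spectrum in $[-1,1]$, the integral $\int U_tf_a\,\overline{U_tf_{a'}}\,w\,dt$ vanishes unless $\big||a|-|a'|\big|\lesssim V$. For each $a$, there are $O(\lambda)$ such $a'$. Hence
$$H[f]\lesssim\lambda Z,\qquad Z=\sum_aH[f_a]. \tag{12}$$
Split $Z=Z_{\rm lo}+Z_{\rm hi}$, where $Z_{\rm lo}=Z*\lambda^2\psi(\lambda\cdot)$.

**The high part.** A frequency of $H[f_a]$ has the form $\zeta=\xi-\xi'$, where $\xi,\xi'=a+O(V)$ and $\big||\xi|-|\xi'|\big|\le1$. It follows that $|\zeta|\lesssim V$ and $|\zeta\cdot(\xi+\xi')|\lesssim W$. Therefore
$$|\zeta\cdot a|\lesssim W+V|\zeta|.$$
For a given $\zeta$ with $|\zeta|\ge\lambda$, this confines $a$ to a strip of width $O(V)$. Such a strip contains $O(\lambda)$ of the centers. Plancherel's theorem and (11) give
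$$\|Z_{\rm hi}\|_2\lesssim_\eta\lambda^{3/2}W^\eta(bn)^2.$$
The spectrum of $Z_{\rm hi}$ lies in $|\zeta|\lesssim V$. By Cauchy–Schwarz and (4),
$$\sum_{x\in X}|Z_{\rm hi}(x)|\lesssim_\eta W^{1/2}\,V\,\lambda^{3/2}\,W^\eta(bn)^2. \tag{13}$$

**The low part.** Let $\varphi_a$ be a bump at scale $V$ that equals $1$ on the spectrum of $f_a$ and is supported where $|\xi|\asymp W$. Then $U_tf_a$ is a translate of $T_tf_a$, where $T_t$ has multiplier
$$m_t(\xi)=\varphi_a(\xi)\exp\big(it(|\xi|-\xi\cdot a/|a|)\big).$$
On this support, $|\xi|-\xi\cdot a/|a|$ has gradient $O(1/\lambda)$. Its derivatives of order $k\ge2$ are $O(W^{1-k})=O(\lambda^{-k})$. Since also $V\ge\lambda$, the derivatives of $m_t$ of order $k\le4$ are $O((1+|t|)^k\lambda^{-k})$.

Tile the plane by squares $I$ of side $1/\lambda$ and center $x_I$. Plancherel's theorem and the Leibniz rule give
$$\big\|(1+\lambda^2|x-x_I|^2)^2\,T_t(f_a\mathbf 1_I)\big\|_2\lesssim(1+|t|)^4\,bn/\lambda .$$
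Summing over $I$ shows that $|U_tf_a|^2$ has mean $O((1+|t|)^8(bn)^2)$ on every square of side $1/\lambda$. Integrating against $w$ and summing over $a$, we get
$$\|Z_{\rm lo}\|_\infty\lesssim\lambda^2(bn)^2. \tag{14}$$

Combining (10) and (12)–(14) gives
$$\sum_{x\in X}\|F_W\nu(x)\|^2\lesssim_\eta(bn)^2\big(WV^{-2}+W^2V^{-3}+W^{1+\eta}V^{-3/2}\big).$$
Since $W\le V^{3/2}$, this proves the proposition for $W\le R^{3/2}$.

### D.3. Higher frequencies

Let $W>R^{3/2}$, and let $W_0$ be the largest power of two not exceeding $R^{3/2}$. Lemma A.1 and the positivity of $\nu_x$ give
$$\|F_W\nu(x)\|^2\lesssim\sum_{I\in\mathcal I_{W_0}}\nu_x(I)^2.$$
The Fejér kernel of order $W_0$ is nonnegative, and is $\gtrsim W_0$ on $|t|\le1/W_0$. Evaluate it at $t-t'$ and at $t+t'$, add the two values, and integrate against $\nu_x\otimes\nu_x$. This yields
$$\sum_{I\in\mathcal I_{W_0}}\nu_x(I)^2\lesssim\frac{n^2}{W_0}+\sum_{W'\le W_0}\frac{W'}{W_0}\|F_{W'}\nu(x)\|^2,$$
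where $W'$ runs over powers of two.

The first term, and each term with $W'\le R$, is $O(bn^2R^{-3/2})$ by Lemma A.1. For $R<W'\le W_0$, split $X$ into at most $W/W'$ sets of size at most $W'$ and apply the case already proved. After summing over $X$, each of the $O(\log n)$ terms is $O_\eta(n^\eta(bn)^2WR^{-3/2})$. Since $\eta$ is arbitrary, the proposition follows. ∎

## E. Proof of Theorem 3.3

Put $\ell=\log(n/\delta)$. We write $A\lessapprox B$ for $A\lesssim_\eta n^\eta(b\ell)^CB$. The synthesizer calls $O(\log^2n)$ subroutines. Each has budget
$$\epsilon_0=\frac{\epsilon}{C\log^2n},\qquad\delta_0=\frac{\delta}{Cn^5},$$
so basic composition will give $(\epsilon,\delta)$-DP.

### E.1. Reduction to one frequency band

Divide each cell into $n^4\times n^4$ squares, and round every point to the center of its square. Call the set of centers $\mathcal G$, and let $\mu$ be the counting measure of the rounded data. Rounding preserves cell counts and changes $K_D$ by $O(n^{-2})$ in $L^2$. It turns $\alpha$-neighbors into $3\alpha$-neighbors.

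Let $N(r)=\iint\mathbf 1(|x-y|\le r)\,d\mu\,d\mu$, which equals $n+n(n-1)K(r)$ for the rounded data. For integers $j\ge1$,
$$\int_0^\pi\big(N(r)-n^2r/\pi\big)\sin(jr)\,dr=\frac1j\iint\cos(j|x-y|)\,d\mu\,d\mu .$$
By Parseval's identity, estimates $\hat Q_W$ for the powers of two $W\le n^4$ give a curve $\hat K$ with
$$\|\hat K-K_D\|_2^2\lesssim n^{-4}\Big(1+\sum_WW^{-1}\|\hat Q_W-Q_W(\mu)\|^2\Big). \tag{15}$$
We output the $n$-point pattern on $\mathcal G$ whose K-function is closest to $\hat K$. Its error is at most $2\|\hat K-K_D\|_2+O(n^{-2})$, and is always $O(1)$.

Fix $W$ and omit it from $\Phi$, $F$ and $Q$. For a large absolute constant $C_1$, put
$$\alpha_W=\min(1,\alpha W),\qquad\gamma=C_1b\,\ell^{C_1}\,n\max(1/W,\alpha)^{3/4}.$$
Since $\alpha\ge1/R$, we have $\gamma\ge C_1bnV^{-3/4}$. We also have $\alpha_W\gamma\lessapprox n\alpha^{3/4}$.

By (15), it suffices to estimate $Q(\mu)$, for $D\in\mathcal P_b$ and outside an event of probability $\delta_0$, with mean squared error
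$$\lessapprox W(\alpha_W\gamma/\epsilon)^2. \tag{16}$$

### E.2. Learning the influence function

We give an $(\epsilon_0,\delta_0)$-DP procedure that returns an admissible $\nu$ or fails. With probability at least $1-\delta_0$, it has the following two properties.

1. For any dataset, a returned $\nu$ satisfies
$$\sup_{x\in S^+}\|F(\mu-\nu)(x)\|\le6\gamma. \tag{17}$$
2. If $D\in\mathcal P_b$, the procedure does not fail.

Let $\nu_1$ be uniform on $\mathcal G$ with mass $n$. If $\gamma>n$, return it. Otherwise, fix an $n^{-7}$-net of $S^+$ of polynomial size, and put $T=\lceil n\log|\mathcal G|/\gamma\rceil+1$. For $i=1,\dots,T$, perform these steps.

- Select a net point $p_i$ by the exponential mechanism with score $\|F(\mu-\nu_i)(p_i)\|$.
- Add Gaussian noise to $F\mu(p_i)$ and project onto $n\operatorname{conv}\{\Phi(|p_i-y|):y\in\mathcal G\}$. Call the result $\hat F_i$.
- If $\|\hat F_i-F\nu_i(p_i)\|\le3\gamma$, return $\nu_i$.
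- Otherwise, let $v_i$ be the unit vector along $\hat F_i-F\nu_i(p_i)$, and put $q_i(y)=\langle v_i,\Phi(|p_i-y|)\rangle$. Let $\nu_{i+1}$ minimize $\mathrm{KL}(\cdot\,\|\,e^{q_i}\nu_i)$ over admissible measures on $\mathcal G$.

Here $\mathrm{KL}(\mu\|\nu)=\sum(\mu\log(\mu/\nu)-\mu+\nu)$. If no round returns, the procedure fails and we set $\hat Q=0$.

Both queries in a round have sensitivity at most $2$. Advanced composition gives the required privacy with noise scale $\sigma\lesssim\ell^C\sqrt T/\epsilon$. With probability at least $1-\delta_0$, the following then hold in every round:

- the selected score is within $O(\sigma\ell)$ of the maximum;
- $\|\hat F_i-F\mu(p_i)\|^2\lesssim n\sigma\ell$, by Lemma A.2.

Neither statement needs a bound on cell counts.

Since $T\lesssim n\ell/\gamma$ and $\gamma\le n$, both errors are at most $\gamma$ once $\gamma^{5/2}\ge C\ell^Cn^{3/2}/\epsilon$. This holds for large $C_1$, because
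$$(n\alpha^{3/4})^{5/2}\ge n^{5/2}(\epsilon n)^{-15/16}\ge n^{3/2}/\epsilon.$$

On this event, a returned measure has score at most $5\gamma$ throughout the net. The score is $4nW$-Lipschitz, so (17) follows.

In a round that does not return, $\int q_i\,d(\mu-\nu_i)\ge2\gamma$. Using $|q_i|\le1$ and Lemma A.1,
$$\mathrm{KL}(\mu\|e^{q_i}\nu_i)-\mathrm{KL}(\mu\|\nu_i)\le-\int q_i\,d(\mu-\nu_i)+\int q_i^2\,d\nu_i\le-2\gamma+\frac{Cbn}V\le-\gamma.$$
If $\mu$ is admissible, the Pythagorean inequality for KL projections shows that projecting does not increase the divergence from $\mu$. The initial divergence is at most $n\log|\mathcal G|$, so some round returns.

### E.3. The quadratic term

Suppose (17) holds, and one point moves from $x$ to $x'$. Writing $\delta_x$ for a unit point mass, the vector $Q(\mu-\nu)$ changes by
$$2\big[F(\mu-\nu)(x')-F(\mu-\nu)(x)\big]+Q(\delta_{x'}-\delta_x).$$
We have $\|F(\mu-\nu)\|\le2n$ everywhere. Formula (3) and (17) therefore bound its gradient on $S$ by $CW(\gamma+n/W)\lesssim W\gamma$. The displayed change thus has norm $O(\alpha_W\gamma)$. Release $Q(\mu-\nu)$ with Gaussian noise calibrated to this bound. Its mean squared error satisfies (16).

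To check privacy, fix neighbors $D,D'$. Under $D$, the probability of returning a $\nu$ that violates (17) is at most $\delta_0$. For every other outcome of Section E.2, the conditional releases on $D$ and $D'$ are $(\epsilon_0,\delta_0)$-indistinguishable. The two steps together are therefore $(2\epsilon_0,3\delta_0)$-DP on all datasets.

### E.4. The linear term

The function $G=F\nu$ is now public, and it remains to release $\int G\,d\mu$. Write the bound of Proposition 3.4 as $W\tau$, where $n^2V^{-3/2}\le\tau\lessapprox\gamma^2$.

**Case $W\le R$.** Let $X$ consist of the $W$ points of $W^{-1}\mathbb Z^2\cap S^+$ at which $\|G\|$ is largest. Then $\sum_{z\in X}\|G(z)\|^2\le W\tau$, and $\|G(z)\|^2\le\tau$ at the other lattice points in $S^+$. Split the series (3) as
$$G(x)=\sum_{z\in X}G(z)\,\psi(W(x-z))+G_0(x).$$
On $S$ we have $\|G_0\|+W^{-1}\|\nabla G_0\|\lesssim\sqrt\tau+n/W\lesssim\sqrt\tau$. Here the term $n/W$ accounts for lattice points outside $S^+$.

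Thus $\int G_0\,d\mu$ has sensitivity $O(\alpha_W\sqrt\tau)$. The coefficient vector $\big(\int\psi(W(x-z))\,d\mu(x)\big)_{z\in X}$ has sensitivity $O(\alpha_W)$. Release both by the Gaussian mechanism and recombine them. The mean squared error is
$$\lessapprox\frac{\alpha_W^2}{\epsilon^2}\Big(W\tau+\sum_{z\in X}\|G(z)\|^2\Big),$$
which satisfies (16).

**Case $W>R$.** Here $\alpha_W=1$. For each cell $c$, put $e_c=\max_{x\in\mathcal G\cap c}\|G(x)\|^2\le n^2$. By Proposition 3.4, fewer than $W$ cells have $e_c>\tau$, and their values $e_c$ sum to at most $W\tau$.

The sum of $G$ over data points in the remaining cells has sensitivity at most $2\sqrt\tau$. The Gaussian mechanism releases it with mean squared error $\lessapprox W\tau/\epsilon^2$.

Group the cells with $e_c>\tau$ into $O(\log n)$ levels $2^{k-1}\tau<e_c\le2^k\tau$. Let $m_k$ be the number of cells in level $k$. The sum of $G$ over data points in that level has sensitivity at most $2\sqrt{2^k\tau}$. Release it by the Gaussian mechanism, and project onto
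$$b\,m_k\operatorname{conv}\big(\{0\}\cup\{G(x):x\in\mathcal G\text{ lies in level }k\}\big).$$
For $D\in\mathcal P_b$, this set contains the true sum. Lemma A.2 gives mean squared error $\lessapprox m_k2^k\tau/\epsilon$. Since $\sum_km_k2^k\tau\le2W\tau$, the sum over levels satisfies (16).

In both cases the sensitivity bounds hold for all datasets. Substituting the released linear and quadratic terms into (2) proves (16), and hence the theorem. ∎
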